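# What Debiasing Buys: Sharp Bounds for the Sinkhorn Map in Terms of the Displacement

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sinkhorn map estimates a Monge map $T_0$ by subtracting a self-transport term from the Entropic map. This correction is known to help between Gaussians at small regularization, and to hurt in other examples. We show that its error is governed by the displacement $T_0-\mathrm{Id}$, with no smoothness of the measures.

First, over all compactly supported measures on $\mathbb R^d$ at Wasserstein distance at most $w$, the worst $L^2$ error at regularization $\varepsilon$ is, up to universal constants,
$$\omega=w+\min\{\sqrt{d\varepsilon},\ w(d+\log_+(\varepsilon/w^2))\},$$
and the largest Sinkhorn divergence is of order $w\omega$.

Second, we prove a finite-sample bound for bi-Lipschitz Monge maps and source densities bounded above and below on a convex body. On the cube in dimension $d\ge3$, it shows that a suitably tuned Sinkhorn map attains the minimax rate $\delta^{2-4/d}n^{-2/d}$ over such maps with $\|\nabla T_0-I\|_{L^2}\le\delta$, for $n^{-1/2}\le\delta\le1$. On the same classes, if the density bounds are loose enough, the worst-case risk of the Entropic map is at least of order $n^{-2/d}$ for every deterministic choice of $\varepsilon$.

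## 1 Introduction

Many applications of optimal transport (OT) compare two populations that are complicated but similar, such as cells observed on consecutive days. The measures $P$ and $Q$ may be rough at every scale, while the Monge map $T_0$ between them is a small deformation of the identity. A good estimator should pay for the deformation, and not for the roughness of the measures.

Hütter and Rigollet (2021) determined the minimax rates for estimating smooth Monge maps, up to logarithms. For bi-Lipschitz maps in dimension $d\ge3$ the rate is $n^{-2/d}$; see also Manole et al. (2024). A popular practical estimator is the *Entropic map* of Pooladian and Niles-Weed (2021), which is computed by Sinkhorn's algorithm. It is biased even when $P=Q$.

Pooladian, Cuturi and Niles-Weed (2022) therefore introduced the *Sinkhorn map*, which is centered in the same way as the Sinkhorn divergence (Genevay et al., 2018; Feydy et al., 2019), and asked whether centering is worthwhile. They proved that it improves the squared bias from $\varepsilon^2$ to $\varepsilon^4$ between Gaussians, and that it can be arbitrarily harmful for concentrated targets. As $\varepsilon\to\infty$, they showed that the squared bias tends to $W_2^2(\bar P,\bar Q)$, where the bar denotes centering. Their finite-sample comparison was numerical.

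Later work explains the Gaussian gain through expansions for smooth densities. The leading bias of the Entropic map is a multiple of the score of $P$, and centering cancels it (Mordant, 2024; see also Mulcahy and Pal, 2026). This explanation is not available for rough densities or discrete measures. General stability bounds (Carlier et al., 2024; Divol et al., 2024) and general sampling bounds (Rigollet and Stromme, 2025) do cover such measures, but they blow up as $\varepsilon\to0$.

**Main Contributions.**

1. We find the worst-case error of the Sinkhorn map between compactly supported measures as a function of $W_2$, $\varepsilon$ and $d$, up to universal constants. The same modulus gives the optimal upper bound on the Sinkhorn divergence in terms of $W_2$ (§3, Theorems 1 and 2).
2. For a source density bounded above and below on a convex body and a bi-Lipschitz Monge map, we bound the finite-sample risk for all $\varepsilon\in[n^{-2/d},1]$. The bias term is the modulus of continuity of $T_0-\mathrm{Id}$ at scale $\sqrt\varepsilon$ (§4, Theorem 3).
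3. In this model, on the cube with $d\ge3$ and sufficiently loose density bounds, the Sinkhorn map is minimax optimal near the identity. On polynomially shrinking neighborhoods of the identity, the Entropic map is worse by a power of $n$ in worst-case risk, at every deterministic $\varepsilon$ (§4, Theorem 4).

The closest predecessor of Theorem 1 is due to Divol et al. (2024). For measures in a ball of radius $R$, they show that the Entropic map is $(1+2R^2/\varepsilon)$-Lipschitz in its target, and that the factor $1/\varepsilon$ is needed in general. We start from their symmetrized entropy identity, and replace $R^2/\varepsilon$ by $d+\log_+(\varepsilon/W_2^2)$ when one target equals the source. Feng (2026) proves an inequality in the direction opposite to ours, bounding $W_2$ in terms of the Sinkhorn divergence. Stability of entropic maps is also the subject of the recent preprint arXiv:2612.46993, which we do not use.

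The proof of Theorem 3 borrows three ideas: the data-processing argument of Eckstein and Nutz (2022), the use of semiconcavity by Chiarini et al. (2024), and the smoothing method of Ambrosio et al. (2019) for matching problems.

We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ when both $a\lesssim b$ and $b\lesssim a$. The positive constants $C,c$ may change between occurrences. They are universal in §3 and Appendices A–B. In §4 and Appendix C they depend only on $d$, $\Omega$ and $\kappa$.

## 2 Background on optimal transport

### 2.1 Transport without regularization

The measures $P$ and $Q$ are compactly supported probability measures on $\mathbb R^d$, and $\bar P,\bar Q$ are their translates with mean zero. We set $W_2^2(P,Q)=\min_\pi\int|x-y|^2d\pi$, the minimum being over couplings of $P$ and $Q$. A Monge map $T_0$ is a map that induces an optimal coupling. If $P$ has a density, it exists and is the gradient of a convex function (Brenier, 1991). The error of a map $T$ is
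$$\mathcal R(T)=\|T-T_0\|_{L^2(P)}^2 .$$

### 2.2 Entropic transport and the Sinkhorn divergence

For finite positive measures, let $\mathsf K(\mu|\nu)=\int\log\frac{d\mu}{d\nu}\,d\mu-\int d\mu+\int d\nu$. Define
$$\mathrm{OT}_\varepsilon(P,Q)=\min_\pi\int\tfrac12|x-y|^2d\pi+\varepsilon\,\mathsf K(\pi|P\otimes Q),$$
$$S_\varepsilon(P,Q)=\mathrm{OT}_\varepsilon(P,Q)-\tfrac12\mathrm{OT}_\varepsilon(P,P)-\tfrac12\mathrm{OT}_\varepsilon(Q,Q).$$
The minimizing coupling is the *entropic plan*. Its density with respect to $P\otimes Q$ is $\exp\big((f(x)+g(y)-\frac12|x-y|^2)/\varepsilon\big)$ for smooth potentials $f,g$. When $Q=P$ we take $f=g=\alpha_\varepsilon$ and speak of the *self-plan*.

### 2.3 The Entropic and Sinkhorn maps

The conditional mean of $Y$ given $X=x$ under the entropic plan extends to all $x\in\mathbb R^d$ as
$$T^{PQ}(x)=\frac{\int y\,e^{(g(y)-|x-y|^2/2)/\varepsilon}\,dQ(y)}{\int e^{(g(y)-|x-y|^2/2)/\varepsilon}\,dQ(y)}=x-\nabla f(x).$$
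The Entropic map and the Sinkhorn map are
$$T_\varepsilon=T^{PQ},\qquad T^D_\varepsilon=\mathrm{Id}+T^{PQ}-T^{PP}=T_\varepsilon+\nabla\alpha_\varepsilon .$$
Given independent samples $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_n\sim Q$ with empirical measures $P_n,Q_n$, we write $\hat T_\varepsilon$ and $\hat T^D_\varepsilon$ for these maps between $P_n$ and $Q_n$.

## 3 The Sinkhorn map between arbitrary measures

The Sinkhorn map is exact for translations, and its error tends to $W_2^2(\bar P,\bar Q)$ as $\varepsilon\to\infty$. This suggests that $\mathcal R(T^D_\varepsilon)\lesssim W_2^2(\bar P,\bar Q)$ for every $\varepsilon$. That guess is false, but only by a dimensional factor and a logarithm. Define $\omega_\varepsilon(0)=0$ and
$$\omega_\varepsilon(w)=w+\min\Big\{\sqrt{d\varepsilon},\ w\Big(d+\log_+\frac{\varepsilon}{w^2}\Big)\Big\}.$$
The proofs for this section are in Appendix B.

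**Theorem 1.** *For all compactly supported $P,Q$ and all $\varepsilon>0$, with $W=W_2(P,Q)$,*
$$\|T^D_\varepsilon-\mathrm{Id}\|_{L^2(P)}\lesssim\omega_\varepsilon(W),\qquad S_\varepsilon(P,Q)\lesssim W\omega_\varepsilon(W).$$
*If a Monge map exists, then $\mathcal R(T^D_\varepsilon)\lesssim\omega_\varepsilon\big(W_2(\bar P,\bar Q)\big)^2$.*

The size of the supports plays no role. Every term of $\omega_\varepsilon$ is necessary.

**Theorem 2.** *For all $d\ge1$ and $\varepsilon,w>0$,*
$$\sup\mathcal R(T^D_\varepsilon)\gtrsim\omega_\varepsilon(w)^2,\qquad\sup S_\varepsilon(P,Q)\gtrsim w\,\omega_\varepsilon(w),$$
*where the suprema run over finitely supported pairs that admit a Monge map and satisfy $W_2(P,Q)\le w$.*

Thus $S_\varepsilon/W_2^2$ is unbounded even on the line. In high dimension, a displacement of size $\sqrt{\varepsilon/d}$ can produce an error of size $\sqrt{d\varepsilon}$.

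If the displacement varies slowly, the error also vanishes with $\varepsilon$, uniformly over the source.

**Proposition 1.** *Let $P$ be compactly supported and $Q=(T_0)_\sharp P$, where $T_0=\mathrm{Id}+\nabla h$ and $\nabla h$ is $\delta$-Lipschitz on $\mathbb R^d$, with $0<\delta\le c/d$. Then for all $\varepsilon>0$,*
$$\mathcal R(T^D_\varepsilon)\lesssim\varepsilon\,\delta^2d^2\big(d+\log(1/\delta)\big).$$

By comparison, $\mathcal R(T_\varepsilon)$ can be of order $\varepsilon$ when $Q=P$; see the proof of Theorem 4.

## 4 Entropic map vs. Sinkhorn map in finite samples

Fix a compact convex set $\Omega\subset\mathbb R^d$ with nonempty interior, and a number $\kappa\ge1$. We assume:

- **(A1)** $P$ is supported on $\Omega$, where it has a density with values in $[1/\kappa,\kappa]$.
- **(A2)** $Q=(T_0)_\sharp P$ with $T_0=\nabla\varphi_0$. On $\Omega$, the function $\varphi_0$ is $(1/\kappa)$-strongly convex and $T_0$ is $\kappa$-Lipschitz.

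The density need not be continuous, and the support of $Q$ need not be convex. The proofs for this section are in Appendix C.

### 4.1 Bias and variance

Let $u=T_0-\mathrm{Id}$, and define its $L^2$ modulus of continuity by
$$\operatorname{osc}(t)^2=\sup_{|v|\le t}\int_{\Omega\cap(\Omega-v)}|u(x+v)-u(x)|^2dx .$$
Integration along segments and the triangle inequality give, respectively, the two bounds in
$$\operatorname{osc}(t)\lesssim\min\big\{t\,\|\nabla T_0-I\|_{L^2(P)},\ W_2(\bar P,\bar Q)\big\}.\tag{1}$$
Set $v_1(\varepsilon)=1$, $v_2(\varepsilon)=\log(e/\varepsilon)$, and $v_d(\varepsilon)=\varepsilon^{1-d/2}$ for $d\ge3$.

**Theorem 3.** *Assume (A1)–(A2). For $n\ge2$ and $n^{-2/d}\le\varepsilon\le1$,*
$$\mathbb E\,\mathcal R(\hat T^D_\varepsilon)+\mathbb E\,\|\hat T_\varepsilon-T_0+\nabla\alpha_\varepsilon\|^2_{L^2(P)}\ \lesssim\ \operatorname{osc}(\sqrt\varepsilon)^2+\frac{v_d(\varepsilon)}n .$$

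The bias bound is that of a kernel smoother of bandwidth $\sqrt\varepsilon$ applied to the displacement. The Entropic map carries the additional term $-\nabla\alpha_\varepsilon$, which depends only on $P$.

*Proof sketch.* Pull the target sample back by $T_0$. The empirical plan becomes a coupling of two independent samples from $P$, for a cost that differs from the quadratic cost by increments of $u$. We compare it in relative entropy with the population self-plan, using a competitor glued at the midpoint of the Schrödinger bridge. This controls the map at the sample points. A multiscale argument extends the control to all of $\Omega$. ∎

### 4.2 Minimax optimality near the identity

Let $\mathcal M(\delta)$ be the set of pairs satisfying (A1)–(A2) and $\|\nabla T_0-I\|_{L^2(P)}\le\delta$.

**Theorem 4.** *Let $\Omega=[0,1]^d$, $d\ge3$ and $\kappa\ge27$. For $n\ge n_0(d,\kappa)$ and $n^{-1/2}\le\delta\le1$, the following hold.*

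*(a) With the infimum taken over all estimators,*
$$\inf_{\hat T}\sup_{\mathcal M(\delta)}\mathbb E\,\mathcal R(\hat T)\asymp\delta^{2-4/d}\,n^{-2/d}.$$
*The Sinkhorn map with $\varepsilon=(n\delta^2)^{-2/d}$ attains this rate.*

*(b) For every $\varepsilon>0$ there is a $P$ satisfying (A1) such that, with $Q=P$,*
$$\mathbb E\,\mathcal R(\hat T_\varepsilon)\gtrsim n^{-2/d}.$$

The pairs in (b) belong to every class $\mathcal M(\delta)$. If $\delta=n^{-a}$ with $0<a\le1/2$, debiasing therefore improves the best worst-case risk by a factor of order at least $n^{2a(1-2/d)}$.

**Other centers.** The identity is special only because the correction is computed there. For a fixed matrix $A\succ0$, consider
$$x\mapsto Ax+T^{P_nQ_n}(x)-T^{P_n,\,A_\sharp P_n}(x).$$
The substitution $(x,y)\mapsto(A^{1/2}x,A^{-1/2}y)$ preserves $x\cdot y$, and hence entropic plans. It turns this estimator into a Sinkhorn map. The risk bound of Theorem 3 therefore applies with $u(x)=T_0(x)-Ax$, with constants that also depend on $A$. This is consistent with the counterexample of Pooladian, Cuturi and Niles-Weed, in which $\nabla T_0$ is near $0$ and far from $I$.

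## 5 Conclusion

Centering replaces a bias that depends on the roughness of $P$ by one that is controlled by the displacement. We have quantified this sharply for arbitrary compactly supported measures, and shown that under (A1)–(A2) it gives minimax optimality near the identity on the cube for $d\ge3$.

The results have three limits. The tuning in Theorem 4 uses $\delta$. The lower bound for the Entropic map is a worst-case statement, in which $P$ depends on $\varepsilon$. Finally, Theorem 3 does not exploit more than one derivative of the displacement.

## A Remaining entropic OT facts

Let $R=e^{F(x)+G(y)+x\cdot y/\varepsilon}P\otimes Q$, with $F,G$ bounded. The entropic plan minimizes $\mathsf K(\cdot|R)$ over couplings. In particular, it equals $R$ whenever $R$ is a coupling.

The divergence $\mathsf K$ decreases when both measures are marginalized. It also satisfies
$$\int F\,d\mu\le\mathsf K(\mu|\nu)+\int(e^F-1)\,d\nu,\qquad\int\Big(\sqrt{d\mu/d\nu}-1\Big)^2d\nu\le\mathsf K(\mu|\nu).\tag{2}$$
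For probability measures, $\int(e^F-1)\,d\nu$ may be replaced by $\log\int e^Fd\nu$.

The first lemma uses the positive definiteness of the Gaussian kernel, as in Feydy et al. (2019).

**Lemma 1.** *Let $\varepsilon=1$, and let $(X,X')$ follow the self-plan of $P$. Then $\mathbb E|X-X'|^2\le d$ and $\mathbb E\,e^{|X-X'|^2/4}\le2^{d/2}$.*

*Proof.* The plan is $e^{-|x-x'|^2/2}A\otimes A$, where $A=e^{\alpha_1}P$. For $s>0$,
$$s^{d/2}\,\mathbb E\,e^{(1-s)|X-X'|^2/2}=(2\pi)^{-d/2}\int e^{-|\xi|^2/(2s)}\Big|\int e^{i\xi\cdot x}dA(x)\Big|^2d\xi .$$
The right side increases with $s$. Differentiate at $s=1$ for the first claim. Compare $s=1/2$ with $s=1$ for the second. ∎

Write $\lambda(t)=d+\log_+(1/t)$.

**Lemma 2.** *Let $\mu,\nu$ be probability measures under which a variable $\xi$ has the same law. Suppose that a random vector $Z$ satisfies $\mathbb E_\nu e^{|Z|^2/4}\le2^{d/2}$, and that $\mathsf K(\mu|\nu)\le J$ for some $J>0$. Then*
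$$\mathbb E\,\big|\mathbb E_\mu[Z|\xi]-\mathbb E_\nu[Z|\xi]\big|^2\lesssim J\lambda(J).$$

*Proof.* Split $Z$ at $|Z|=M$, where $M^2=8\lambda(J)$. By Pinsker's inequality for the conditional laws and the chain rule, the bounded part contributes at most $2M^2J$.

For the rest, set $G=\frac18|Z|^2\mathbf 1_{|Z|>M}$. Then
$$\mathbb E_\nu(e^G-1)\le e^{-M^2/8}2^{d/2}\le J .$$
Hence $\mathbb E_\nu G\le J$, and $\mathbb E_\mu G\le2J$ by (2). By Jensen's inequality, the unbounded part contributes $O(J)$. ∎

## B Proofs from Section 3

Dividing all lengths by $\sqrt\varepsilon$, we may take $\varepsilon=1$.

### Proof of Theorem 1

Assume $W>0$. Let $\tau(dx',dy)$ be an optimal coupling of $P$ and $Q$. Let $\rho^{PQ}$ and $\rho^{PP}$ be the densities of the entropic plan and of the self-plan. On triples $(x,x',y)$, define
$$\mu=\rho^{PQ}(x,y)\,P\otimes\tau,\qquad\nu=\rho^{PP}(x,x')\,P\otimes\tau,\qquad v=y-x',\qquad Z=x-x'.$$
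Under both measures, $x$ has law $P$ and $(x',y)$ has law $\tau$. Lemma 1 applies to $Z$ under $\nu$. Set
$$\Delta=\mathbb E_\mu[Z|x',y]-\mathbb E_\nu[Z|x',y]=T^{QP}(y)-T^{PP}(x'),\qquad\Delta'=\mathbb E_\mu[Z|x]-\mathbb E_\nu[Z|x].$$
Then
$$T^D_1(x)-x=\mathbb E_\mu[v|x]-\Delta'(x).\tag{3}$$

The function $\log(d\mu/d\nu)$ is the sum of $x\cdot v$, a function of $x$, and a function of $(x',y)$. The last two integrate to zero against $\mu-\nu$. With $\|\cdot\|$ denoting $L^2$ norms, this gives
$$J:=\mathsf K(\mu|\nu)+\mathsf K(\nu|\mu)=\int x\cdot v\,d(\mu-\nu)=\int v\cdot\Delta\,d\tau\le W\|\Delta\|.\tag{4}$$

**First bound.** If $J>0$, Lemma 2 and (4) give $J\lesssim W^2\lambda(J)$. Either $J\le W^2$ or $\lambda(J)\le\lambda(W^2)$. In all cases,
$$J\le J_*:=CW^2\lambda(W^2),\qquad C\ge1 .$$
Since $\lambda(J_*)\le\lambda(W^2)$, Lemma 2 with $J_*$ yields $\|\Delta\|+\|\Delta'\|\lesssim W\lambda(W^2)$.

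**Second bound.** By (2) and Lemma 1,
$$\mathbb E_\mu|Z|^2\le4J+2d.\tag{5}$$
Hence $\|\Delta\|^2+\|\Delta'\|^2\lesssim J+d$. Now (4) gives $J\lesssim W^2+d$, and so $\|\Delta\|+\|\Delta'\|\lesssim W+\sqrt d$.

Together, the two bounds show $\|\Delta\|+\|\Delta'\|\lesssim\omega_1(W)$. The first claim follows from (3). The quantity $\mathcal R(T^D_1)$ is unchanged when either measure is translated, and $\|T_0-\mathrm{Id}\|=W$. Applying the first claim to $(\bar P,\bar Q)$ therefore proves the bound on $\mathcal R$.

**The divergence.** The $(x,y)$-marginal of $\nu$ couples $P$ and $Q$. Its entropy relative to $P\otimes Q$ is at most $\mathsf K(\nu|P\otimes\tau)$, which is the entropy term of the self-plan. Expanding $|x-y|^2=|Z-v|^2$ gives
$$\mathrm{OT}_1(P,Q)\le\mathrm{OT}_1(P,P)+\int v\cdot\big(x'-T^{PP}(x')\big)\,d\tau+\tfrac12W^2 .$$
Add the same inequality with $P$ and $Q$ exchanged:
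$$2S_1(P,Q)\le\int v\cdot\big(T^{QQ}(y)-T^{PP}(x')\big)\,d\tau\le W\big(\|T^{QQ}-T^{QP}\|_{L^2(Q)}+\|\Delta\|\big).$$
The first claim for the pair $(Q,P)$ completes the proof. ∎

### Proof of Proposition 1

Keep the notation above, now with $v=\nabla h(x')$. Up to a function of $x$ plus a function of $x'$, the quantity $-x\cdot v$ equals $h(x)-h(x')-\nabla h(x')\cdot Z$. This is at most $\delta|Z|^2/2$ in absolute value. So (4) gives $J\le\frac\delta2\int|Z|^2d|\mu-\nu|$.

Bolley and Villani (2005) prove that for $F\ge0$ and probability measures with $K=\mathsf K(\mu|\nu)$,
$$\int F\,d|\mu-\nu|\le\Big(\tfrac32+\log\int e^{2F}d\nu\Big)\big(\sqrt K+\tfrac12K\big).$$
Taking $F=|Z|^2/8$ gives $J\lesssim\delta d(\sqrt J+J)$. Since $\delta\le c/d$, we get $J\lesssim\delta^2d^2$. By (3),
$$T^D_1(x)-T_0(x)=\mathbb E_\mu[\nabla h(x')-\nabla h(x)\,|\,x]-\Delta'(x).$$
The first term has squared norm $\lesssim\delta^2d$ by (5). Lemma 2 bounds the second. ∎

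### Proof of Theorem 2

We have $\omega_1(w)\le w+\min\{\sqrt d,dw\}+w\log_+(w^{-2})$, so it suffices to treat each term separately.

**The term $w$.** A translation by a vector of length $w$ has $S_1=w^2/2$. For the map, let $P$ be uniform on $\{\pm\eta e_1\}$ and $Q$ uniform on $\{\pm we_1\}$. As $\eta\to0$ we have $T^D_1(\pm\eta e_1)\to0$, so $\mathcal R(T^D_1)\to w^2$.

Since $\mathcal R(T_1^D)^{1/2}\ge\|T^D_1-\mathrm{Id}\|-w$, for the other two terms it is enough to bound $\|T^D_1-\mathrm{Id}\|$ and $S_1$ from below.

**The dimensional term.** We may assume $d\ge16$ and $w\le\sqrt d$, since otherwise this term is $O(w)$.

Let $\mathcal C\subset\mathbb F_2^d$ be a maximal linear subspace whose nonzero words $p$ have Hamming weight $|p|>d/4$. By maximality, the Hamming balls of radius $d/4$ around its words cover $\mathbb F_2^d$. Hoeffding's inequality then gives $|\mathcal C|\ge e^{d/8}$. This is the Gilbert–Varshamov argument.

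For $a>0$, let $P_a$ be uniform on the points $a((-1)^{p_1},\dots,(-1)^{p_d})$, $p\in\mathcal C$. Set
$$F(\beta)=\log\Big(|\mathcal C|^{-1}\sum_{p\in\mathcal C}e^{\beta(d-2|p|)}\Big).$$
By linearity of the code, $e^{x\cdot y-F(ab)}P_a\otimes P_b$ is a coupling, so it is the entropic plan. Consequently
$$\mathbb E[X\cdot Y]=abF'(ab),\qquad2S_1(P_a,P_b)=F(a^2)+F(b^2)-2F(ab).$$
The function $F$ is convex. Also $F'(0)\ge0$, because each coordinate of a linear code is either balanced or identically zero.

Let $V(\beta)=\sum_{p\ne0}e^{-2\beta|p|}$. Then $V(1/32)\ge(e^{d/8}-1)e^{-d/16}>1$, so $V(\beta_*)=1$ for some $\beta_*>1/32$. Since $|(\log V)'|\le2d$, we have $V\in[e^{-2},e^2]$ when $|\beta-\beta_*|\le1/d$.

Now $F''(\beta)$ is four times the variance of $|p|$ under weights proportional to $e^{-2\beta|p|}$. Under these weights, $|p|=0$ with probability $1/(1+V)$, and $|p|>d/4$ otherwise. Therefore
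$$F''(\beta)\gtrsim d^2\qquad\text{for }|\beta-\beta_*|\le1/d .$$

Choose $a<b$ with $ab=\beta_*$ and $b-a=w/\sqrt d$, so that $a\gtrsim1$. The Monge map from $P_a$ to $P_b$ is the dilation by $b/a$, and $W_2=w$. By Cauchy–Schwarz,
$$a\sqrt d\,\|T^D_1-\mathrm{Id}\|\ge abF'(ab)-a^2F'(a^2)\ge a^2\big(F'(ab)-F'(a^2)\big)\gtrsim a^2d^2\min\{w/\sqrt d,\,1/d\}.$$
Hence $\|T^D_1-\mathrm{Id}\|\gtrsim\min\{dw,\sqrt d\}$.

Next let $t=b^2-ab\gtrsim w/\sqrt d$. Convexity and $F'(ab)\ge0$ give
$$2S_1\ge F(b^2)-F(ab)-tF'(ab)\gtrsim d^2t\min\{t,1/d\}\gtrsim w\min\{dw,\sqrt d\}.$$

**The logarithmic term.** We may assume that $w$ is small, and we work on a line. Let $\eta=e^{-3L^2/2}$, with $L$ chosen so that $\sqrt\eta/L=w$. Then $L^2\asymp\log(w^{-2})$. For $s\in[0,1]$, now set
$$P_s=\tfrac{1-\eta}2(\delta_{-L}+\delta_L)+\eta\,\delta_{s/L}.$$
Thus $W_2(P_0,P_1)=w$.

Label the atoms $-,0,+$, and let $\pi$ be the entropic plan from $P_s$ to $P_t$. All asymptotics below are as $L\to\infty$, uniformly in $s,t\in[0,1]$. If $x_i$ and $y_j$ are the positions of the atoms, then
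$$\pi_{ij}\pi_{kl}=\pi_{il}\pi_{kj}\,e^{(x_i-x_k)(y_j-y_l)}.\tag{6}$$
In particular, $\pi_{+-}\pi_{-+}\le e^{-4L^2}$ and $\pi_{+-}\pi_{0+}\le\eta e^{2-2L^2}$. Both bounds are $o(\eta^2)$.

The two marginals give the same mass to $+$, so $\pi_{+-}+\pi_{+0}=\pi_{-+}+\pi_{0+}$. Multiplying by $\pi_{+-}$ shows that $\pi_{+-}=o(\eta)$. Likewise $\pi_{-+}=o(\eta)$. It follows that
$$\pi_{++},\pi_{--}\to\tfrac12,\qquad\pi_{\pm0}=\pi_{0\pm}+o(\eta).$$
Using (6) again,
$$\pi_{00}=O(\eta^2e^{L^2})=o(\eta),\qquad\frac{\pi_{+0}\pi_{0+}}{\pi_{-0}\pi_{0-}}=\frac{\pi_{++}}{\pi_{--}}\,e^{2(s+t)} .$$
Since $\pi_{0+}+\pi_{0-}=\eta+o(\eta)$, we conclude that
$$T^{P_sP_t}(s/L)=L\big(\tanh\tfrac{s+t}2+o(1)\big).$$

For the pair $(P_0,P_1)$, the middle atom alone gives $\|T^D_1-\mathrm{Id}\|\gtrsim L\sqrt\eta=L^2w$.

By the envelope theorem, $\partial_s\mathrm{OT}_1(P_s,P_t)=\frac\eta L\big(s/L-T^{P_sP_t}(s/L)\big)$. Hence
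$$2S_1(P_0,P_1)=\int_0^1\partial_s\big[\mathrm{OT}_1(P_s,P_0)-\mathrm{OT}_1(P_s,P_1)\big]ds=\eta\int_0^1\big(\tanh\tfrac{s+1}2-\tanh\tfrac s2+o(1)\big)ds .$$
The right side is $\gtrsim\eta=L^2w^2$. ∎

## C Proofs from Section 4

Write $\sigma=\sqrt\varepsilon$ and $N=\varepsilon^{-d/2}$. In the range of Theorem 3, $1\le N\le n$ and $\varepsilon N\le v_d(\varepsilon)$. By convexity of $\Omega$ and (A1), $P(B(x,r))\asymp r^d$ for $x\in\Omega$ and $r\lesssim1$.

Let $a=e^{\alpha_\varepsilon/\varepsilon}$, and let $D(x,x')=\varphi_0(x)-\varphi_0(x')-T_0(x')\cdot(x-x')$ be the Bregman divergence of $\varphi_0$. Define
$$\rho_0(x,x')=a(x)a(x')e^{-|x-x'|^2/(2\varepsilon)},\qquad\rho_1(x,x')=a(x)a(x')e^{-D(x,x')/\varepsilon}.$$
The first kernel is the density of the self-plan of $P$.

The points $X_j'=T_0^{-1}(Y_j)$ form an independent sample from $P$, with empirical measure $P_n'$. Put $R_i=\rho_i\,P_n\otimes P_n'$ for $i=0,1$. Let $\hat\pi$ be the entropic plan between $P_n$ and $Q_n$, viewed as a coupling of $P_n$ and $P_n'$. The difference $\frac12|x-T_0(x')|^2-D(x,x')$ is a function of $x$ plus a function of $x'$. Hence $\hat\pi$ minimizes $\mathsf K(\cdot|R_1)$ over couplings.

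### C.1 The self-plan and its midpoint

**Lemma 3.** *On $\Omega$ we have $a\asymp\sqrt N$. Moreover, there are a probability measure $m$ on $\mathbb R^d$ and a smooth positive kernel $k(x,z)$ such that*
$$\int k(x,z)\,dP(x)=\int k(x,z)\,dm(z)=1,\qquad\int k(x,z)k(x',z)\,dm(z)=\rho_0(x,x').$$
*With $s=\nabla_z\log k$, they satisfy:*

*(i) $-\nabla_z^2\log k=\int ss^\top k\,dP\preceq(C/\varepsilon)I$ for all $z$;*

*(ii) $\iint k^2(1+\varepsilon|s|^2)\,dP\,dm\lesssim N$;*

*(iii) if $\chi(x)=\int F(z)k(x,z)\,dm(z)$, then $\int_\Omega|\nabla^j\chi|^2\lesssim\varepsilon^{1-j}\int|\nabla F|^2dm$ for $1\le j\le d$.*

*Proof.* Let $A=aP$. For a cube $B$ of side $\sigma$, the self-plan gives $B\times B$ a mass between $e^{-d/2}A(B)^2$ and $P(B)$. So $A(B)\lesssim N^{-1/2}$. Summing over a grid of cubes,
$$1/a(x)=\int e^{-|x-x'|^2/(2\varepsilon)}dA(x')\lesssim N^{-1/2}.$$
Inserting $a\gtrsim\sqrt N$ into the same identity gives $1/a(x)\gtrsim\sqrt N\,P(B(x,\sigma))\gtrsim N^{-1/2}$ on $\Omega$.

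Let $q$ be the density of $\mathcal N(0,\varepsilon I/2)$, and let $\tilde a=(2\pi\varepsilon)^{d/4}a$, so that $\tilde a\asymp1$ on $\Omega$. Define
$$\psi(z)=\int q(x-z)\tilde a(x)\,dP(x),\qquad m=\psi^2dz,\qquad k(x,z)=\frac{\tilde a(x)q(x-z)}{\psi(z)}.$$
The three identities follow because $q*q$ is the density of $\mathcal N(0,\varepsilon I)$ and $\int\rho_0(x,\cdot)\,dP=1$.

Up to factors bounded above and below, the law $k(\cdot,z)P$ is $\mathcal N(z,\varepsilon I/2)$ conditioned on $\Omega$. In the same sense, the law $k(x,\cdot)m$ has density proportional to $q(x-z)\,(q*\mathbf 1_\Omega)(z)$.

Both comparison laws are $(2/\varepsilon)$-strongly log-concave, the second by Prékopa's theorem. Such laws have Poincaré constant at most $\varepsilon/2$, and their $j$th moments about the mode are $O(\sigma^j)$. Both properties survive a bounded change of density, up to constants.

Let $\bar x(z)$ be the mean of $k(\cdot,z)P$. Then $s=2(x-\bar x(z))/\varepsilon$. Both sides of the identity in (i) equal $4/\varepsilon^2$ times the covariance of this law, which proves (i).

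The mode of the first comparison law is the projection of $z$ onto $\Omega$. Therefore $|x-\bar x(z)|\le|x-z|+C\sigma$ for $x\in\Omega$. Since $k^2\psi^2\asymp q(x-z)^2$, (ii) follows by integrating in $z$.

Finally, the laws $k(x,\cdot)m$ form an exponential family with parameter $2x/\varepsilon$. An $x$-derivative of $k$ of order $j\ge1$, divided by $k$, equals $\sigma^{-j}$ times a polynomial in the centered variable $z/\sigma$ and its cumulants of orders $2,\dots,j$. Under $k(x,\cdot)m$, this ratio has mean zero and $L^2$ norm $O(\sigma^{-j})$. Cauchy–Schwarz and the Poincaré inequality give
$$|\nabla^j\chi(x)|^2\lesssim\varepsilon^{1-j}\int|\nabla F(z)|^2k(x,z)\,dm(z).$$
Integrating against $P$ proves (iii). ∎

### C.2 The entropy cost of sampling

**Lemma 4.** *With the minima taken over couplings of $(P_n,P_n')$ and of $(P_n,P_n)$ respectively,*
$$\mathbb E\min_\pi\mathsf K(\pi|R_0)\lesssim\frac{v_d(\varepsilon)}{n\varepsilon},\qquad\mathbb E\min_\pi\mathsf K(\pi|\rho_0\,P_n\otimes P_n)\lesssim\frac Nn .$$

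*Proof.* Fix the samples, and write $\mathrm E$ for expectation over auxiliary variables only. Let $r(z)=\int k(x,z)\,dP_n(x)$. Draw $(X,Z)$ from $k\,P_n\otimes m$, so that $X\sim P_n$ and $Z\sim rm$.

For the second claim, let $X'$ be a conditionally independent copy of $X$ given $Z$. The law of $(X,Z,X')$ has density $1/r(z)$ relative to $k(x,z)k(x',z)\,P_n\otimes m\otimes P_n$. Marginalizing out $z$ bounds the minimum by
$$-\int r\log r\,dm-1+\int r^2dm\le\int(r-1)^2dm .$$
This has expectation $O(N/n)$ by Lemma 3(ii).

For the first claim, draw $U\sim m$ optimally coupled with $Z$, and independent of $X$ given $Z$. Do the same for $P_n'$, and glue the two constructions so that they are independent given $U$. Compare the law of $(X,U,X')$ with $k(x,\cdot)k(x',\cdot)\,P_n\otimes m\otimes P_n'$, and marginalize out $U$. This gives
$$\min_\pi\mathsf K(\pi|R_0)\le\Gamma+\Gamma'+\int dR_0-1,\qquad\Gamma=I(X;U)-\mathrm E\log k(X,U).$$
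Here $I$ is mutual information, and $\Gamma'$ is the analogous quantity for $P_n'$. The mass $\int dR_0$ has expectation $1$.

By data processing,
$$I(X;U)\le I(X;Z)=\mathrm E\log k(X,Z)-\int r\log r\,dm\le\mathrm E\log k(X,Z).$$
Also $\mathrm E[s(X,Z)|Z,U]=\nabla r(Z)/r(Z)$. Lemma 3(i) and Taylor's formula therefore give
$$\Gamma\le\mathrm E\Big[s(X,Z)\cdot(Z-U)+\frac C\varepsilon|Z-U|^2\Big]\lesssim\varepsilon\int\frac{|\nabla r|^2}r\,dm+\frac1\varepsilon W_2^2(rm,m).\tag{7}$$

**The first term of (7).** Fix $z$. The vector $\nabla r(z)$ is an average of centered i.i.d. vectors. So the event $\{r\ge1/4\}$ contributes at most $\frac4n\int k^2|s|^2dP$ to $\mathbb E[|\nabla r|^2/r]$.

On the complement, use the Cauchy–Schwarz bound $|\nabla r|^2/r\le\int k|s|^2dP_n$. By exchangeability, Lemma 3(i) and Chebyshev's inequality, the contribution is at most
$$\int k|s|^2dP\cdot\mathbb P\Big(\frac1n\sum_{i\ge2}k(X_i,z)<\frac14\Big)\lesssim\frac1{n\varepsilon}\int k^2dP .$$
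By Lemma 3(ii), the first term of (7) has expectation $O(N/n)$.

**The second term of (7).** Peyre (2018) proves that
$$W_2(m',m)\le2\sup\Big\{\int F\,d(m'-m):\int|\nabla F|^2dm\le1\Big\}.$$
For such an $F$ and for $m'=rm$, the integral equals $\int\chi\,d(P_n-P)$, with $\chi$ as in Lemma 3(iii).

Subtract from $\chi$ its mean, and apply the Poincaré inequality on $\Omega$. Then apply the extension operator of Stein (1970), which is bounded from $H^j(\Omega)$ to $H^j(\mathbb R^d)$ for all $j$ simultaneously. The extension satisfies
$$\|\chi\|_{H^1}^2+\varepsilon^{d-1}\|\chi\|_{H^d}^2\lesssim1 .$$
At each frequency, the Fourier transform of $P_n-P$ has second moment at most $1/n$. Cauchy–Schwarz in Fourier space gives
$$\mathbb E\,W_2^2(rm,m)\lesssim\frac1n\int\frac{d\xi}{1+|\xi|^2+\varepsilon^{d-1}|\xi|^{2d}}\lesssim\frac{v_d(\varepsilon)}n .\qquad∎$$

### C.3 The effect of the displacement

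Define
$$b(x)=\frac{\int\big(T_0(x')-T_0(x)\big)\rho_1(x,x')\,dP(x')}{\int\rho_1(x,x')\,dP(x')}.$$
By Lemma 3 and (A2), the denominator is of order $1$ and $|b|\lesssim\sigma$ on $\Omega$. From now on, $\theta=1/(4\kappa)$.

**Lemma 5.** *We have $\|b+\nabla\alpha_\varepsilon\|_{L^2(P)}\lesssim\operatorname{osc}(\sigma)$ and*
$$\varepsilon\,\mathbb E\,\mathsf K(\hat\pi|R_1)\lesssim\operatorname{osc}(\sigma)^2+v_d(\varepsilon)/n .$$

*Proof.* Write $\rho_1=e^{-H}\rho_0$, where
$$H(x,x')=\frac1\varepsilon\int_0^1\big(u(x'+t(x-x'))-u(x')\big)\cdot(x-x')\,dt .$$
Let $G(x,x')=Ne^{-\theta|x-x'|^2/\varepsilon}$. By Lemma 3 and (A2), each of $\rho_0$, $\rho_1$ and $e^{\theta H}\rho_0$ is $\lesssim G$.

Since $\Omega$ is convex, $\operatorname{osc}(l\sigma)\le(1+l)\operatorname{osc}(\sigma)$ for $l>0$. Integrating first in $x'$, with $x-x'$ and $t$ fixed, we obtain
$$\iint\big(|u(x)-u(x')|^2+\varepsilon H^2\big)\,G\,dP\,dP\lesssim\operatorname{osc}(\sigma)^2.\tag{8}$$

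Since $-\nabla\alpha_\varepsilon(x)=\int(x'-x)\rho_0\,dP(x')$,
$$b(x)+\nabla\alpha_\varepsilon(x)=\int\big(T_0(x')-T_0(x)-b(x)\big)(\rho_1-\rho_0)\,dP(x')+\int\big(u(x')-u(x)\big)\rho_0\,dP(x').$$
We have $|\rho_1-\rho_0|\lesssim|H|G$. Cauchy–Schwarz and (8) prove the first claim.

Let $\tilde\pi$ minimize $\mathsf K(\cdot|R_0)$ over couplings. By optimality of $\hat\pi$, and by (2) with $F=\theta H$,
$$\begin{aligned}\mathsf K(\hat\pi|R_1)&\le\mathsf K(\tilde\pi|R_0)+\int H\,d\tilde\pi+\int(e^{-H}-1)\,dR_0\\&\le(1+\theta^{-1})\,\mathsf K(\tilde\pi|R_0)+\int\big[\theta^{-1}(e^{\theta H}-1)+e^{-H}-1\big]dR_0 .\end{aligned}$$
The terms linear in $H$ cancel, so the bracket is at most $H^2\max\{e^{\theta H},e^{-H}\}$. Take expectations, and apply (8) and Lemma 4. ∎

### C.4 From the sample points to the whole domain

**Lemma 6.** *We have*
$$\mathbb E\,\|\hat T_\varepsilon-T_0-b\|^2_{L^2(P)}\lesssim\varepsilon\big(\mathbb E\,\mathsf K(\hat\pi|R_1)+N/n\big).$$
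*The same bound holds for $T^{P_nP_n}$, on taking $T_0=\mathrm{Id}$ and $P_n'=P_n$ throughout.*

*Proof.* Measure lengths in units of $\sigma$. Then $\varepsilon=1$ and $\rho_1\asymp Ne^{-D}$. Also $P(B(x,r))\asymp r^d/N$ for $x\in\Omega$ and $r\lesssim N^{1/d}$.

Let $R^x=\rho_1(x,\cdot)P_n'$. There is a positive function $\zeta$, defined up to a constant factor, such that for every $x\in\Omega$,
$$\hat T_\varepsilon(x)=\int T_0\,d\hat\pi^x,\qquad\hat\pi^x:=\frac{\zeta^2R^x}{\mathcal Z(x)},\qquad\mathcal Z(x):=\int\zeta^2dR^x .$$
At a sample point $x$, the measure $\hat\pi^x$ is the conditional law of $\hat\pi$. Write $\mathrm{err}(x)=|\hat T_\varepsilon(x)-T_0(x)-b(x)|$.

**Step 1: sample points.** Let $M_i=\int e^{\theta|x'-X_i|^2}dR^{X_i}(x')$. Given $X_i$, it has mean at most a constant $C_0\ge1$, and variance $O(N/n)$. When $P_n'=P_n$, this uses that the diagonal term is $O(N/n)=O(1)$. Hence $\mathbb E(M_i-2C_0)_+\lesssim N/n$. Set
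$$\ell_i=\mathsf K(\hat\pi^{X_i}|R^{X_i})+(M_i-2C_0)_+,\qquad\bar\ell=\frac1n\sum_i\ell_i .$$
By the chain rule and (2),
$$\mathbb E\,\bar\ell\lesssim\mathbb E\,\mathsf K(\hat\pi|R_1)+N/n,\qquad\int|x'-X_i|^2d\hat\pi^{X_i}\lesssim1+\ell_i.\tag{9}$$

**Step 2: representatives.** Let $\beta=1/(8\kappa^2)$. For each $r\in\{1,2,4,\dots\}$, fix a maximal $\beta r$-separated subset of $\Omega$. Call the balls of radius $\beta r$ around its points *$r$-balls*. They cover $\Omega$ with bounded overlap.

An $r$-ball is *near* $x$ if its center is within $2r$ of $x$. The number of such balls is bounded. Define
$$\ell(B)=\min\{\ell_i:X_i\in B\},\qquad L_r(x)=\max\{\ell(B):B\text{ is an $r$-ball near }x\},$$
with $\min\emptyset=\infty$. When $L_r(x)<\infty$, choose a minimizing sample point $\tilde x$ in each near ball, and call these points the *representatives*. They lie within $3r$ of $x$.

For every $x'\in\Omega$ with $|x'-x|\ge2r$, some representative satisfies
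$$D(\tilde x,x')\le D(x,x')-\theta r|x-x'|.\tag{10}$$
To see this, let $x_r\in\Omega$ be the point of the segment $[x,x']$ at distance $r$ from $x$. The gradient of $D(\cdot,x')$ is $T_0-T_0(x')$. By strong convexity, $D(\cdot,x')$ drops by at least $2\theta r|x-x'|$ from $x$ to $x_r$. Some representative lies within $2\beta r$ of $x_r$. Moving to it raises $D(\cdot,x')$ by at most $2\beta r\kappa|x-x'|=\theta r|x-x'|$.

Call an $r$-ball *deficient* if $P_n(B)<P(B)/2$. For $r\lesssim N^{1/d}$, the Chernoff bound shows that this has probability at most $e^{-cr^dn/N}$.

**Step 3: large errors.** Suppose $L_r(x)\le r^2$. By (9), each $\hat\pi^{\tilde x}$ puts half of its mass within distance $Cr$ of $x$. On that set $D(x,\cdot)\lesssim r^2$, and so $\mathcal Z(\tilde x)\le e^{Cr^2}\mathcal Z(x)$. By (10),
$$\int e^{\theta r|x'-x|}d\hat\pi^x\le e^{2\theta r^2}+C\sum_{\tilde x}\frac{\mathcal Z(\tilde x)}{\mathcal Z(x)}\le e^{Cr^2}.$$
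Jensen's inequality gives $\int|x'-x|\,d\hat\pi^x\lesssim r$, and hence $\mathrm{err}(x)\lesssim r$. This last bound also holds trivially when $r\ge\operatorname{diam}\Omega$.

Let $r(x)$ be the first dyadic $r\ge1$ with $L_r(x)\le r^2$ or $r\ge\operatorname{diam}\Omega$. The points near a given ball $B$ have $P$-mass $O(P(B))$. Therefore
$$\int_{r(x)>1}\mathrm{err}^2dP\lesssim\sum_{r<\operatorname{diam}\Omega}r^2\sum_{r\text{-balls }B}P(B)\,\mathbf 1\{\ell(B)>r^2\}.$$
The balls that are not deficient contribute at most
$$\frac Cn\sum_i\sum_rr^2\,\mathbf 1\{\ell_i>r^2\}\lesssim\bar\ell .$$
The deficient balls contribute, in expectation, at most $C\sum_rr^2e^{-cr^dn/N}\lesssim N/n$.

**Step 4: small errors.** On $\{r(x)=1\}$ we know that $\mathrm{err}(x)\lesssim1$. Call $x$ *typical* if both
$$NP_n'(B(x,1))\qquad\text{and}\qquad N\int e^{-\theta|x-x'|^2}dP_n'(x')$$
are within a factor $2$ of their means. These means are of order $1$. By Chebyshev's inequality, each $x$ is atypical with probability $O(N/n)$.

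Let $x$ be typical, and suppose that $L=L_1(x)$ is below a small constant. The measure $\nu_0=NP_n'|_{B(x,1)}$ has mass of order $1$. For every representative at scale $r=1$, the measure $R^{\tilde x}$ has mass $O(1)$ and dominates $c\nu_0$. The same holds for $R^x$.

Normalize $\zeta$ so that $\int\zeta^2d\nu_0=\int d\nu_0$. With $t=\mathcal Z(\tilde x)^{-1/2}$, the second inequality in (2) gives
$$\int(t\zeta-1)^2dR^{\tilde x}\le L .$$
Restricting to $\nu_0$ and using the triangle inequality, we get $|t-1|\lesssim\sqrt L$. Hence $\int(\zeta-1)^2dR^{\tilde x}\lesssim L$.

By (10) with $r=1$, and trivially for $|x-x'|<2$,
$$(1+|x-x'|^2)\,\rho_1(x,x')\lesssim\sum_{\tilde x}\rho_1(\tilde x,x').$$
Thus $\int(1+|x-x'|^2)(\zeta-1)^2dR^x\lesssim L$. By Cauchy–Schwarz,
$$\int(1+|x-x'|)\,|\zeta^2-1|\,dR^x\lesssim\sqrt L .$$

Define $b_n$ in the same way as $b$, with $P_n'$ in place of $P$. The last display shows that $|\hat T_\varepsilon(x)-T_0(x)-b_n(x)|\lesssim\sqrt L$. Moreover,
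$$b_n(x)-b(x)=\frac{\int\big(T_0(x')-T_0(x)-b(x)\big)\,dR^x(x')}{\int dR^x}.$$
The numerator is centered, with variance $O(N/n)$. For typical $x$, the denominator is $\gtrsim1$.

When $x$ is atypical or $L_1(x)$ is not small, we use $\mathrm{err}(x)\lesssim1$ instead. Altogether,
$$\mathbb E\int_{r(x)=1}\mathrm{err}^2dP\lesssim\frac Nn+\mathbb E\int\min\{L_1,1\}\,dP .$$
If a $1$-ball $B$ is not deficient, then $P(B)\ell(B)\le\frac2n\sum_{X_i\in B}\ell_i$. So the last expectation is $\lesssim\mathbb E\bar\ell+N/n$. Combine this with Step 3 and (9), and restore the units. ∎

### Proof of Theorem 3

Lemmas 5 and 6 give
$$\mathbb E\,\|\hat T_\varepsilon-T_0+\nabla\alpha_\varepsilon\|^2_{L^2(P)}\lesssim\operatorname{osc}(\sigma)^2+v_d(\varepsilon)/n .$$
For the self-transport term we have $b=-\nabla\alpha_\varepsilon$. Lemma 6 and the second claim of Lemma 4 give
$$\mathbb E\,\|T^{P_nP_n}-\mathrm{Id}+\nabla\alpha_\varepsilon\|^2_{L^2(P)}\lesssim\varepsilon N/n\le v_d(\varepsilon)/n .$$
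The difference of the two functions inside these norms is $\hat T^D_\varepsilon-T_0$. ∎

### Proof of Theorem 4

**(a)** The choice $\varepsilon=(n\delta^2)^{-2/d}$ lies in $[n^{-2/d},1]$, and it satisfies
$$\varepsilon\delta^2=\varepsilon^{1-d/2}/n=\delta^{2-4/d}n^{-2/d}.$$
The upper bound follows from Theorem 3 and (1).

For the lower bound we use the construction of Hütter and Rigollet (2021), keeping track of its amplitude. Let $P$ be uniform, and divide $\Omega$ into $M^d$ subcubes, where $M=\lceil(n\delta^2)^{1/d}\rceil$. Fix a nonzero $\chi\in C_c^\infty((0,1)^d)$ and a small constant $c_1>0$. For bits $\gamma=(\gamma_j)$ indexed by $j\in\{0,\dots,M-1\}^d$, set
$$\varphi_\gamma(x)=\tfrac12|x|^2+c_1\delta M^{-2}\sum_j\gamma_j\,\chi(Mx-j).$$

These potentials define pairs in $\mathcal M(\delta)$. Each $\nabla\varphi_\gamma$ maps every subcube diffeomorphically onto itself, and the target has density $1+O(c_1\delta)$.

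Changing one bit changes the target on one subcube only. The squared Hellinger distance between the two targets is then $O(c_1^2\delta^2M^{-d})=O(c_1^2/n)$. The squared $L^2$ distance between the two maps on that subcube is $\asymp c_1^2\delta^2M^{-2-d}$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) bounds the minimax risk below by $c\,\delta^2M^{-2}\asymp\delta^{2-4/d}n^{-2/d}$.

**(b)** Take $Q=P$, and let $K\ge1$ be a large constant, fixed in the second case below. Recall that $\varepsilon\nabla\hat T_\varepsilon(x)$ is the covariance of the probability measure on $\{Y_j\}$ whose mean defines $\hat T_\varepsilon(x)$.

*Case $\varepsilon>1$.* Let $P$ be uniform. The first coordinate of $\hat T_\varepsilon$ has $x_1$-derivative at most $1/4$. Hence $\mathcal R(\hat T_\varepsilon)\gtrsim1$.

*Case $Kn^{-2/d}\le\varepsilon\le1$.* On $[0,1]$, let $A$ have density proportional to $1+\frac12\cos(x/\sigma)$. Normalize it so that $e^{-(x-x')^2/(2\varepsilon)}A\otimes A$ is a probability measure. This measure is the self-plan of its marginal $P^{(1)}$. Let
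$$\Phi(x)=\int_0^1\big(1+\tfrac12\cos(x'/\sigma)\big)\frac{e^{-(x-x')^2/(2\varepsilon)}}{\sqrt{2\pi\varepsilon}}\,dx' .$$
On $[0,1]$ we have $\Phi\in[1/6,3/2]$. The density of $P^{(1)}$ is proportional to $(1+\frac12\cos(x/\sigma))\Phi(x)$, so it lies in $[1/27,27]$.

Let $P$ be the product of $P^{(1)}$ with the uniform law on $[0,1]^{d-1}$. Self-plans tensorize, so $\partial_1\alpha_\varepsilon=-\varepsilon\Phi'/\Phi$. Comparing with the integral over the whole line gives
$$\sigma\Phi'(x)=-\tfrac12e^{-1/2}\sin(x/\sigma)+O\big(e^{-\min\{x,1-x\}^2/(4\varepsilon)}\big).$$
Thus $\|\nabla\alpha_\varepsilon\|^2_{L^2(P)}\gtrsim\varepsilon$ for $\varepsilon$ below an absolute constant. For the remaining $\varepsilon\le1$, the same bound follows by compactness, since $\Phi$ is analytic and nonconstant. Theorem 3 now gives
$$\mathbb E\,\mathcal R(\hat T_\varepsilon)\ge\tfrac12\|\nabla\alpha_\varepsilon\|^2_{L^2(P)}-C\varepsilon^{1-d/2}/n\ge(c-CK^{-d/2})\,\varepsilon .$$
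For large $K$, this is $\gtrsim n^{-2/d}$.

*Case $\varepsilon<Kn^{-2/d}$.* Let $P$ be uniform. For large $n$, divide $\Omega$ into subcubes of side $h\asymp n^{-1/d}$, with $h^2\ge32dKn^{-2/d}$. Each subcube contains no $Y_j$ with probability $(1-h^d)^n\gtrsim1$.

Consider an empty subcube. At every point $x$ of the concentric cube of side $h/2$,
$$\varepsilon\operatorname{div}\hat T_\varepsilon(x)+|\hat T_\varepsilon(x)-x|^2\ge\min_j|Y_j-x|^2\ge h^2/16 .$$
Integrate against a smooth probability density supported in the smaller cube, of size $O(h^{-d})$ and with gradient $O(h^{-d-1})$. Let $t^2$ be the average of $|\hat T_\varepsilon(x)-x|^2$ over the subcube. Integration by parts gives
$$h^2/16\le d\varepsilon+C\varepsilon t/h+Ct^2 .$$
Since $d\varepsilon\le h^2/32$, this forces $t\gtrsim h$. Summing over the empty subcubes and taking expectations gives $\mathbb E\,\mathcal R(\hat T_\varepsilon)\gtrsim h^2\asymp n^{-2/d}$. ∎
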